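# Worst-Case Interval Representations of Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once the variables of a Boolean function are ordered, its truepoints form a union of intervals of $n$-bit numbers. We ask how many intervals an $n$-variable function can require when the best order is used. For general functions the answer is exactly $\lceil 2^n/3\rceil$, attained by parity. For regular functions, and for positive threshold functions, it is exactly $M_n=\binom{n-1}{\lfloor (n-1)/2\rfloor}$, attained by majority. Positive functions can be almost twice as bad as majority: for them, and also for Horn functions, the answer is $(2-\Theta(n^{-1/3}))M_n$. For quadratic functions it is $\Theta(2^{n-2\sqrt n})$.

**Key–Words:** interval function, switch-list, order of variables, positive function, Horn function

## 1 Introduction

Boolean functions defined by an interval of integers were introduced by Schieber, Geist and Zaks [11]. Čepek, Kronus and Kučera [3, 4] made the order of variables a part of the representation. They showed how to decide in polynomial time whether a partially defined Boolean function has an extension which is a single interval under some order. Representations by several intervals, and the closely related switch-lists, were studied in [1, 2, 7].

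The algorithms of [3] search for an order which gives one interval. If they fail, it is natural to ask how much can still be gained by choosing the order well. With a prescribed order, even the function $x_n$ needs $2^{n-1}$ intervals, which is the largest number possible. With a free order, some lower bounds are known. Kronus [8] proved that no constant number of intervals suffices for threshold functions, and Mengel [9] gave a disjunction of two very short switch-lists which needs $2^{n/2+1}-3$ switches under every order. To our knowledge, the worst case has not been determined for any of the classes below.

In this paper we find the largest number of intervals that an $n$-variable function from a given class can need under its best order. Put $M_n=\binom{n-1}{\lfloor (n-1)/2\rfloor}=\Theta(2^n/\sqrt n)$.

| Class | Worst case | Theorem |
|---|---|---|
| regular; positive threshold | $M_n$ | 4 |
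| positive; Horn | between $(2-6n^{-1/3})M_n$ and $(2-n^{-1/3})M_n$, for large $n$ | 9 |
| quadratic | $\Theta(2^{n-2\sqrt n})$ | 11 |
| all functions | $\lceil 2^n/3\rceil$ | 14 |

The second row takes the most work. Majority has the largest total influence of all positive functions (see [10]), yet it needs only about half as many intervals as the worst of them. For the last row, it is enough to try two orders.

### 1.1 Outline

Section 2 fixes the notation and describes where an interval can begin. Regular functions are treated in Section 3, positive and Horn functions in Section 4, quadratic functions in Section 5, and general functions in Section 6. Section 7 lists open problems.

## 2 Notation and definitions

Let $f:\{0,1\}^n\to\{0,1\}$. An order $\pi$ lists the variables from the most significant to the least significant. It identifies vectors with the numbers $0,\dots,2^n-1$, and so gives a *truth table* $y_0,\dots,y_{2^n-1}$ of $f$. When an order is fixed, we write vectors as strings in that order. The constant vectors are denoted by $\mathbf 0$ and $\mathbf 1$.

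**Definition 1.** *We denote by $I_\pi(f)$ the number of maximal runs of ones in the truth table. We denote by $S_\pi(f)$ the number of* switches*, that is, of indices $t$ with $y_{t-1}\ne y_t$. The minima over all orders are $I(f)$ and $S(f)$. For a class $\mathcal C$, we let $I_n(\mathcal C)$ be the maximum of $I(f)$ over the $n$-variable functions in $\mathcal C$.*

Counting the ends of the runs gives
$$2I_\pi(f)=S_\pi(f)+f(\mathbf 0)+f(\mathbf 1).\tag{1}$$

A function is *positive* if $x\le x'$ componentwise implies $f(x)\le f(x')$. A positive function is *regular* if, in some order, moving a one of a truepoint to an earlier position holding a zero always gives a truepoint. Examples are the *positive threshold* functions, which are given by a linear inequality $\sum c_ix_i\ge c$ with all $c_i\geq 0$.

A function is *quadratic* if it has a DNF with at most two literals in each term. It is *Horn* if it has a DNF with at most one negative literal in each term. Positive functions are Horn, and the falsepoints of a Horn function are closed under componentwise conjunction (see [5]). We denote these classes by $\mathcal C^+$, $\mathcal C_{reg}$, $\mathcal C^+_{thr}$, $\mathcal C_{quad}$ and $\mathcal C_{Horn}$.

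*Level $k$* of the cube consists of the vectors with $k$ ones. An *edge* joins two vectors which differ in one variable, called its *direction*. An edge is *rising* if its lower end is false and its upper end is true, *falling* in the opposite case, and *flat* if both ends have the same value.

Two consecutive numbers have the form $w01^j$ and $w10^j$ for a unique $j\in\{0,\dots,n-1\}$ and $w\in\{0,1\}^{n-1-j}$. We call such a pair a *step of type $j$*.

**Definition 2.** *A string $w\in\{0,1\}^{n-1-j}$ is a* start of type $j$ *if $f(w01^j)=0$ and $f(w10^j)=1$. The number of such strings is $X_j^\pi$.*

Every run of ones begins either at $\mathbf 0$ or at the second vector of a step. Hence
$$I_\pi(f)=f(\mathbf 0)+\sum_{j=0}^{n-1}X_j^\pi .\tag{2}$$
The number $X_j^\pi$ depends only on the last $j+1$ entries of $\pi$.

## 3 Intervals of Regular Functions

**Lemma 3.** *Let $f$ be regular with respect to $\pi$. Pad every start with zeros on the right to length $n-1$. Then different starts give incomparable vectors.*

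**Proof:** Let $w\neq w'$ be starts, where $w$ has type $j$ and is not longer than $w'$. Let $p$ be the prefix of $w'$ of the same length as $w$. If the padded vectors are comparable or equal, then so are $p$ and $w$. In each case we show that $f$ is constant on the vectors with prefix $w'$, which is impossible for a start.

If $p=w$, then $w'$ begins with $w0$ or $w1$. By positivity, $f$ is $0$ on all vectors with prefix $w0$ and $1$ on all vectors with prefix $w1$.

If $p>w$, take the truepoint $w10^j$ and move the one following $w$ to a position where $p$ exceeds $w$. This gives a truepoint below or equal to $p0^{j+1}$. So $f$ is $1$ on all vectors with prefix $p$.

If $p<w$, the same kind of move turns $p1^{j+1}$ into a vector below or equal to the falsepoint $w01^j$. So $p1^{j+1}$ is false, and $f$ is $0$ on all vectors with prefix $p$. □

**Theorem 4.** *For every $n\ge1$ we have $I_n(\mathcal C_{reg})=I_n(\mathcal C^+_{thr})=M_n$.*

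**Proof:** Let $f$ be regular. If $f(\mathbf 0)=1$, then $f$ is constant and $I(f)=1$. Otherwise (2) and Lemma 3 bound $I(f)$ by the size of an antichain in $\{0,1\}^{n-1}$. This is at most $M_n$ by Sperner's theorem [12].

The majority function which is true on the levels above $\lfloor (n-1)/2\rfloor$ has $X_0^\pi=M_n$ in every order. □

## 4 Intervals of Positive and Horn Functions

Throughout this section $n$ tends to infinity, and
$$M=M_n,\qquad m=n-1,\qquad \eta=n^{-1/3},\qquad L=\lceil\log_2 n\rceil .$$
Note that $L^22^n/n=o(\eta M)$. Stirling's formula gives
$$\binom{m-j}{k}=2^{-j}M\Big(1-\frac{2t^2}{n}+o(\eta)\Big),\qquad t=k-\frac{m-j}{2},\tag{3}$$
uniformly for $0\le j<L$ and $|t|=O(n^{1/3}\log n)$.

Starts of type $j$ can contribute about $2^{-j}M$ intervals, which explains the factor 2. To come close to it, the rising edges must lie near the middle level, but they must also be spread over many levels. The exponent $1/3$ balances these two requirements.

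Lemmas 5 and 6 give the upper bound by averaging over orders. Lemmas 7 and 8 give the lower bound by a random construction.

For $0\le k\le m$ there are $n\binom mk$ edges between levels $k$ and $k+1$. Let $a_k$ and $b_k$ be the fractions of them which are rising and falling, respectively.

**Lemma 5.** *If $f$ is Horn, then $\sum_k\binom mk b_k\le 2^n/n$, and a uniformly random order $\pi$ satisfies*
$$\mathbb E\,I_\pi(f)\le\sum_{k=0}^{m}\binom mk a_k+2\sum_{k=0}^{m-1}\binom{m-1}{k}\min(a_k,a_{k+1})+o(\eta M).$$

**Proof:** A truepoint has at most one false upper neighbour, since it is the conjunction of any two of its upper neighbours. (The dual observation for union-closed families is used in [6].) So there are at most $2^n$ falling edges, which is the first claim.

Call $w\in\{0,1\}^{m-j}$ *pure* if $f(wcz)=c$ for all $c\in\{0,1\}$ and $z\in\{0,1\}^j$. Let $D_j$ be the expected number of pure strings of length $m-j$.

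If $w$ is a start and the subcube with prefix $w$ has no falling edge, then $f$ is positive on this subcube, and so $w$ is pure. For a fixed $j<L$ these subcubes are disjoint, and their edges have directions among the last $L$ variables. The expected number of falling edges with such directions is at most $L2^n/n$. The types $j\ge L$ and the term $f(\mathbf 0)$ contribute at most $2^{n-L}\le 2^n/n$ to (2). Therefore
$$\mathbb E\,I_\pi(f)\le\sum_{j<L}D_j+(L^2+1)2^n/n .$$

Let $\pi'$ arise from $\pi$ by moving the last variable to the front. If $w$ is pure for $\pi$ and has length less than $m$, then both $0w$ and $1w$ are pure for $\pi'$. Since $\pi'$ is also uniformly random, $D_{j+1}\le D_j/2$. Hence $\sum_jD_j\le D_0+2D_1$.

For a fixed $w\in\{0,1\}^m$ with $k$ ones, the edge $(w0,w1)$ is uniformly distributed among the edges between levels $k$ and $k+1$. So $D_0=\sum_k\binom mk a_k$.

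A string $w\in\{0,1\}^{m-1}$ with $k$ ones is pure only if both $(w00,w10)$ and $(w01,w11)$ are rising. These events have probabilities $a_k$ and $a_{k+1}$. So $D_1\le\sum_k\binom{m-1}k\min(a_k,a_{k+1})$. □

**Lemma 6.** *Every Horn function satisfies $I(f)\le(2-1.08\eta+o(\eta))M$, uniformly in $f$.*

**Proof:** Put $r=0.9/\eta$ and $W=\{k:|k-m/2|\le r\}$. Let $e$ be the average of $2\binom mk$ over $k\in W$. By (3),
$$e=2M\Big(1-\frac{2r^2}{3n}+o(\eta)\Big)=(2-1.08\eta+o(\eta))M .$$
Define $e_k=e$ for $k\in W$ and $e_k=2\binom mk$ otherwise. This sequence is unimodal with maximum $e$, and $e_k\le3\binom mk$ for large $n$.

Let $g_k=\sum_{i\le k}\big(2\binom mi-e_i\big)$. Then $g_k=0$ for $k\notin W$. For $k=m/2+t\in W$, summing (3) gives
$$g_k=\frac{4M}{3n}\,t(r^2-t^2)+o(M).$$
Since $|t(r^2-t^2)|\le 2r^3/(3\sqrt3)$ and $r^3=0.729\,n$, we get $|g_k|\le0.38M$ for large $n$. On $W$ we have $\binom{m-1}k=(\frac12+o(1))M$. Thus $|g_k|\le\binom{m-1}k$ for all $k$, and consequently
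$$2\binom{m-1}k\min(a_k,a_{k+1})\le\Big(\binom{m-1}k-g_k\Big)a_k+\Big(\binom{m-1}k+g_k\Big)a_{k+1}.$$

Substitute this into Lemma 5. The coefficient of $a_k$ becomes $2\binom mk-g_k+g_{k-1}=e_k$, so
$$I(f)\le\sum_ke_ka_k+o(\eta M).$$

Let $\mu_k$ be the fraction of truepoints on level $k$. Then $a_k-b_k=\mu_{k+1}-\mu_k$, so the sum of $a_k-b_k$ over any interval of indices is at most $1$. By unimodality, each set $\{k:e_k>\tau\}$ is an interval. Hence
$$\sum_ke_k(a_k-b_k)=\int_0^e\sum_{k:\,e_k>\tau}(a_k-b_k)\,d\tau\le e .$$
Finally, $\sum_ke_kb_k\le3\cdot2^n/n=o(\eta M)$ by Lemma 5. □

For the lower bound we use a variant of Talagrand's random DNF [14], with terms of length about $n^{2/3}$ in place of $\sqrt n$. Put $q=\lceil n^{2/3}\rceil$ and $h=\lfloor n/2\rfloor$. Choose each positive term with $q$ variables independently with probability
$$p=1-\exp\Big(-1\Big/\binom hq\Big),$$
and let $f$ be the disjunction of the chosen terms. Write $X^\pi=\sum_{j<L}X_j^\pi$. From now on, expectations are taken over $f$.

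**Lemma 7.** *For large $n$ and every fixed order $\pi$ we have $\mathbb E\,X^\pi\ge(2-5.99\eta)M$.*

**Proof:** Put $\lambda_k=\binom kq/\binom hq$. A vector on level $k$ is false with probability $\exp(-\lambda_k)$.

Let $w\in\{0,1\}^{m-j}$ have $k$ ones. It is a start exactly when no term satisfied by $w01^j$ is chosen, and some term satisfied by $w10^j$ but not by $w01^j$ is chosen. There are $\binom{k+1}q-\binom kq$ terms of the second kind. So $w$ is a start with probability
$$\exp(-\lambda_{k+j})\big(1-\exp(\lambda_k-\lambda_{k+1})\big).$$

Let $Y$ be an exponential random variable with mean $1$, and define $K$ by $\lambda_K\le Y<\lambda_{K+1}$. Then $\Pr(K=k)=\exp(-\lambda_k)-\exp(-\lambda_{k+1})$, and therefore
$$\mathbb E\,X_j^\pi=\mathbb E\Big[\binom{m-j}{K}\exp(\lambda_K-\lambda_{K+j})\Big].\tag{4}$$

We have $\lambda_h=1$ and, uniformly for $|k-h|\le\sqrt n$,
$$\ln\frac{\lambda_{k+1}}{\lambda_k}=\ln\frac{k+1}{k+1-q}=(2+o(1))\eta .$$
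Consider the event $1/n\le Y\le\ln n$, which has probability at least $1-2/n$. On this event, uniformly for $j<L$,
$$K-h=(1+o(1))\frac{\ln Y}{2\eta}+O(1),\qquad \lambda_{K+j}-\lambda_K\le(2+o(1))j\eta Y .$$
So (3) applies with $k=K$, and $2t^2/n=(1+o(1))\eta(\ln Y)^2/2+o(\eta)$. On our event, the quantity in brackets in (4) is thus at least
$$2^{-j}M\Big(1-(1+o(1))\,\eta\big(\tfrac12(\ln Y)^2+2jY\big)-o(\eta)\Big).$$
Outside the event it is nonnegative.

We know that $\mathbb E\,Y=1$ and $\kappa:=\mathbb E(\ln Y)^2=\gamma^2+\zeta(2)<1.98$, where $\gamma$ is Euler's constant. It follows that
$$\mathbb E\,X_j^\pi\ge2^{-j}M\big(1-(1+o(1))(\kappa/2+2j)\eta\big).$$
Now sum over $j<L$, using $\sum_{j<L}2^{-j}=2-O(1/n)$ and $\sum_jj2^{-j}=2$. We obtain $\mathbb E\,X^\pi\ge(2-(\kappa+4+o(1))\eta)M$. □

**Lemma 8.** *With probability $1-o(1)$, all orders $\pi$ simultaneously satisfy $X^\pi\ge\mathbb E\,X^\pi-2^n/n$.*

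**Proof:** We use the following case of the Efron–Stein inequality [13]. Suppose $X$ is a function of $R$ independent bits, each equal to one with probability $p$, and changing one bit changes $X$ by at most $\Delta$. Then $\operatorname{Var}X\le Rp(1-p)\Delta^2$.

Adding or removing a term changes $f$ on at most $2^{n-q}$ vectors, and each vector lies in at most two steps. So we can take $\Delta=2^{n-q+1}$. Moreover, for large $n$,
$$Rp\le\binom nq\Big/\binom hq\le\Big(\frac n{h-q}\Big)^q\le3^q .$$
By Chebyshev's inequality, a fixed order violates the claim with probability at most $4n^2(3/4)^q$.

Since $X^\pi$ depends only on the last $L$ entries of $\pi$, there are at most $n^L$ random variables to consider. As $4n^{L+2}(3/4)^q\to0$, the lemma follows. □

**Theorem 9.** *For all sufficiently large $n$,*
$$(2-6n^{-1/3})M_n\le I_n(\mathcal C^+)\le I_n(\mathcal C_{Horn})\le(2-n^{-1/3})M_n .$$

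**Proof:** The last inequality follows from Lemma 6, and the middle one from $\mathcal C^+\subseteq\mathcal C_{Horn}$. By (2) and Lemmas 7 and 8, some positive function satisfies $I_\pi(f)\ge(2-5.99\eta)M-2^n/n$ in every order. Since $2^n/n=o(\eta M)$, this gives the first inequality. □

## 5 Intervals of Quadratic Functions

Algorithm 5 of [3] repeatedly places next a variable one of whose values leaves points of only one kind. We relax this rule and ask for a value which leaves few falsepoints.

**Lemma 10.** *Let $f$ be a quadratic function which depends on all of its $n\ge1$ variables. Then some literal is true on at most $2^{n-2\sqrt n+23}$ falsepoints of $f$.*

**Proof:** The claim is trivial for $n\le100$, so let $n>100$. Replace each one-literal term $\ell$ by $\ell x\vee\ell\overline x$, where $x$ is another variable. Now all terms have exactly two literals.

Take a maximal family of terms with pairwise disjoint sets of variables. If it has at least $5\sqrt n$ members, then $f$ has at most $(3/4)^{5\sqrt n}2^n\le2^{n-2\sqrt n}$ falsepoints, and we are done. Otherwise let $U$ be the set of its variables, and put $B=n-|U|>n-10\sqrt n$.

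Every variable outside $U$ occurs in some term. By maximality, the other literal of that term is on a variable of $U$. For each variable outside $U$, select one such term and assign it to that literal. Let $d_\ell$ be the number of terms assigned to $\ell$, and let $\ell^*$ attain the maximum $d=\max_\ell d_\ell$.

For $u\in U$, the *group* of $u$ consists of the $s=d_u+d_{\overline u}$ terms assigned to $u$ or $\overline u$. Different groups use disjoint sets of variables. A uniformly random vector falsifies all terms of the group of $u$ with probability
$$P_u=\tfrac12\big(2^{-d_u}+2^{-d_{\overline u}}\big).$$
We claim that $P_u\le2^{-s/(d+2)}$. Put $d'=\min(d_u,d_{\overline u})$.

- If $d'\ge1$, then $P_u\le2^{-d'}$ and $s\le d+d'\le d'(d+2)$.
- If $d'=0$, then $s\le d$ and $P_u=(1+2^{-s})/2\le2^{-s/(s+2)}$. Here we used $1+2^{-s}\le2^{2/(s+2)}$. This is checked directly for $s=0,1$, and follows from $2^s\ge s+2$ for $s\ge2$.

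The probability that $\ell^*$ is true and all terms of its group are false equals $2^{-1-d}$. The other groups contain at least $B-2d$ terms. By independence, $\ell^*$ is true and $f$ is false with probability at most $2^{-\alpha}$, where
$$\alpha=1+d+\frac{B-2d}{d+2}\ge(d+2)+\frac B{d+2}-3\ge2\sqrt B-3\ge2\sqrt n-23 .\qquad\square$$

**Theorem 11.** *We have $I_n(\mathcal C_{quad})=\Theta(2^{n-2\sqrt n})$. The lower bound is attained by positive quadratic functions.*

**Proof:** (*upper bound*) Let $Q(n)$ be the least number such that every quadratic function of $n$ variables has, in some order, at most $Q(n)$ maximal runs of zeros. Then $Q(0)=1$ and $I_n(\mathcal C_{quad})\le Q(n)+1$.

If $f$ does not depend on some variable, put that variable last. This does not change the number of runs, so at most $Q(n-1)$ runs of zeros are needed. Otherwise take the literal $\ell$ from Lemma 10 and put its variable first. Order the remaining variables optimally for the quadratic function obtained by making $\ell$ false. The half of the table in which $\ell$ is true has at most $2^{n-2\sqrt n+23}$ zeros. Thus
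$$Q(n)\le Q(n-1)+2^{n-2\sqrt n+23}.$$
From $n=4$ on, each increment is at least $\sqrt2$ times the previous one. Hence $Q(n)=O(2^{n-2\sqrt n})$.

(*lower bound*) Let $n\ge6$ and $k=\lceil\sqrt n\rceil$. Split the variables into $k$ blocks with sizes between $2$ and $k$. In each block choose a centre $c$ and take the terms $c\wedge x$ for all other variables $x$ of the block. Let $f$ be the disjunction of all these terms.

As in [9], we count pairs of vectors which differ in the last variable. Fix any order, and let its last variable $z$ lie in a block of size $s$. The other variables of this block can be set so that the disjunction of the block's terms equals $z$. Set the other $k-1$ centres to zero and all remaining variables arbitrarily. This gives
$$X_0^\pi\ge2^{n-s-(k-1)}\ge2^{n-2\sqrt n-1}.\qquad\square$$

## 6 Intervals of General Functions

Put $N=2^n$. For an order $\pi$, let $\pi'$ again arise by moving the last variable to the front. Let $c_\pi$ be the number of indices $t\in\{1,\dots,N-2\}$ with $y_{t-1}=y_t=y_{t+1}$ in the truth table for $\pi$. Lemma 12 compares the two orders, and Lemma 13 deals with the extreme case.

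**Lemma 12.** *For every function $f$ and every order $\pi$,*
$$2S_\pi(f)+S_{\pi'}(f)=2(N-2-c_\pi)+P,$$
*where $P=|y_0-y_1|+|y_1-y_{N-2}|+|y_{N-2}-y_{N-1}|$.*

**Proof:** The truth table for $\pi'$ is $y_0,y_2,\dots,y_{N-2},y_1,y_3,\dots,y_{N-1}$. The expression
$$|y_{t-1}-y_t|+|y_t-y_{t+1}|+|y_{t-1}-y_{t+1}|$$
equals $0$ if the three values agree, and $2$ otherwise. Sum it over $1\le t\le N-2$. The three summands contribute $S_\pi(f)-|y_{N-2}-y_{N-1}|$, $S_\pi(f)-|y_0-y_1|$ and $S_{\pi'}(f)-|y_1-y_{N-2}|$, respectively. □

**Lemma 13.** *Let $n\ge4$, and let $c_\pi=0$ for all orders $\pi$. Then $f$ is the parity function or its negation.*

**Proof:** It suffices to show that no edge is flat. Fix a direction $x_i$ and identify its edges with the vectors $z\in\{0,1\}^{n-1}$. Write $z0$ and $z1$ for the ends of $z$.

Suppose that $z$ is flat with value $v$, and that $z'$ arises from $z$ by exchanging a zero and a one. Put the two exchanged variables just before $x_i$, at the end of the order. In one of their two arrangements, $z0,z1,z'0,z'1$ are consecutive. In the other, $z'0,z'1,z0,z1$ are consecutive. No three consecutive values agree, so $z'$ is flat with value $1-v$.

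If $z$ contains both a zero and a one, then it is one of three vectors any two of which differ by such an exchange, because $n-1\ge3$. If $z$ were flat, these three edges would be flat with pairwise different values, which is impossible. Hence every flat edge contains $\mathbf 0$ or $\mathbf 1$.

Suppose the edge from $\mathbf 0$ to a unit vector $u$ is flat, and let $u'$ be another unit vector. In some order $\mathbf 0,u,u'$ are consecutive, so $f(u')\ne f(u)$. Then one of the edges joining $u\vee u'$ to $u$ and to $u'$ is flat. It contains neither $\mathbf 0$ nor $\mathbf 1$, a contradiction. Edges containing $\mathbf 1$ are excluded symmetrically. □

**Theorem 14.** *Let $n\ge1$. For every $n$-variable function $f$ and every order $\pi$, one of the orders $\pi,\pi'$ gives at most $\lceil2^n/3\rceil$ intervals and at most $\lfloor2^{n+1}/3\rfloor$ switches. The function which is true exactly on the even levels attains both bounds in every order. For $n\ge4$, this function and its negation are the only ones with $S(f)=\lfloor2^{n+1}/3\rfloor$.*

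**Proof:** Since $P\le3$, Lemma 12 gives
$$2S_\pi(f)+S_{\pi'}(f)\le2N-1-2c_\pi.\tag{5}$$
So the better of the two orders has at most $\lfloor(2N-1)/3\rfloor=\lfloor2N/3\rfloor$ switches.

By (1), the same order is also the better one for intervals, and
$$2\big(2I_\pi(f)+I_{\pi'}(f)\big)\le2(N-2)+P+3(y_0+y_{N-1}).$$
If $y_0=y_{N-1}=1$, then $P\le2$. Hence $P+3(y_0+y_{N-1})\le8$ in all cases, and $2I_\pi(f)+I_{\pi'}(f)\le N+2$. The better order has at most $\lfloor(N+2)/3\rfloor=\lceil N/3\rceil$ intervals.

A step of type $j$ changes the level by $1-j$, so it is a switch of the parity function exactly when $j$ is even. The number of switches is therefore $2^{n-1}+2^{n-3}+\dots=\lfloor2N/3\rfloor$ in every order. The function true on the even levels has $f(\mathbf 0)=1$, and it has $f(\mathbf 1)=1$ exactly when $n$ is even. So (1) gives $\lceil N/3\rceil$ intervals.

Finally, let $S(f)=\lfloor2N/3\rfloor$. Then the left side of (5) is at least $2N-2$ for every $\pi$. This forces $c_\pi=0$ for every $\pi$, and Lemma 13 applies. □

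## 7 Conclusions

We have determined the worst-case number of intervals under the best order of variables. The value is exact for general, regular and positive threshold functions. It is known up to the constant in the second-order term for positive and Horn functions, and up to a constant factor for quadratic functions. The following problems remain open.

1. **The second-order constant.** Does $n^{1/3}\big(2-I_n(\mathcal C^+)/M_n\big)$ converge? By Theorem 9 its limit points lie in $[1,6]$. Is the behaviour the same for Horn functions?

2. **DNFs of bounded degree.** What replaces $2^{n-2\sqrt n}$ when terms may have $d$ literals, for a fixed $d\ge3$?

3. **Partially defined functions.** How many intervals can the best extension of a partially defined function with $s$ specified vectors require? Theorem 14 answers this for $s=2^n$.
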